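\documentclass[10pt,a4paper]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[tiny]{titlesec}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Sx}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Eg}[Thm]{Example}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\title{An extension theorem for model-free portfolio allocation\\ on compact sets of continuous paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

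\begin{document}
\maketitle

\begin{abstract}
We ask which pairs of weights and wealth can occur in Chiu's model-free framework for long-only portfolio allocation \cite{Ch}. Prescribe both, continuously and non-anticipatively, on a compact set $K$ of continuous price paths with a common starting point. We prove that they come from a Borel self-financing allocation if and only if they satisfy It\^o's wealth equation under every law on $K$, on every time interval where that law makes the price a semimartingale. In that case they come from an allocation that is self-financing on \emph{all} positive c\`adl\`ag paths, for all partition sequences at once, with holdings that depend continuously on the path.

We use this to see how far the results of \cite{Ch} extend. Under any given law on continuous paths with quadratic variation, Cover's universal portfolio coincides for all time with such an allocation, outside an event of arbitrarily small probability. The event cannot be removed in general. For one stock and dyadic partitions, every allocation that is self-financing on all paths of finite fourth variation has, at time one, a tracking error of at least $q/8-O(1)$ on some paths of realised variance $q$ where Cover's error is $\frac12\ln q+O(1)$. Finally, under a law on continuous paths, the realised weights of Borel allocations determine their wealth almost surely if and only if the price is locally a semimartingale outside a countable random set of times. For geometric fractional Brownian motion with $H\neq\frac12$, some self-financing allocation, with probability at least $1-\eps$, never holds the stock and has wealth $e^t$.
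\end{abstract}

\noindent\textbf{Keywords:} Model-free; self-financing; extension theorem; universal portfolio; lower bound.

\tableofcontents

\section{Introduction}

In the model-free approach of Chiu \& Cont \cite{CC2,CC3}, a portfolio is a functional of the price path, and self-financing is a pair of local accounting identities. Chiu \cite{Ch} developed long-only portfolio allocation on this basis. On each \emph{generic} set of paths, a self-financing allocation has a unique wealth functional and there is no relative arbitrage. Cover's universal portfolio \cite{TC} is extended there to the convex hull of finitely many strategies, with an $O(\ln t)$ tracking error under assumptions on the optimiser and on the realised covariance.

Two questions arise. The first concerns existence. Buy-and-hold portfolios and their time averages are self-financing on every c\`adl\`ag path, while the universal portfolio is constructed only on paths with quadratic variation along a chosen sequence of partitions. Which strategies can be carried over to all paths? The second concerns uniqueness. The wealth is determined by the allocation as a functional, but only one path is ever observed. When do the weights held along that path determine the wealth earned along it?

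We answer both with an extension theorem (Thm.~\ref{thm:main}). Let weights and wealth be given, continuously and non-anticipatively, on a compact set $K$ of continuous paths with a common starting point. If they come from a Borel self-financing allocation, then It\^o's wealth equation must hold whenever a law on $K$ makes the price a semimartingale on some interval. We prove that there is no other constraint. Moreover, the allocation can then be chosen \emph{robust}: it is self-financing on all paths, does not refer to any partition, and its holdings are continuous in the path. Together with a diagonal argument, this gives the following.

\begin{itemize}
\item[(1)] \emph{The domain can be enlarged to all paths, up to small probability.} Under a given law on continuous paths in its domain, any Borel self-financing allocation agrees exactly and for all time with a robust one, outside an event of probability at most $\eps$. This covers the universal portfolio of \cite{Ch} with Borel inputs. The same holds for every long-only It\^o strategy with continuous weights and deterministic initial weights (Cor.~\ref{cor:lusin}).

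\item[(2)] \emph{Uniqueness holds path-by-path only for prices that are essentially semimartingales.} Under a law on continuous paths, the weights of Borel allocations determine their wealth almost surely exactly when the random set of times at which the semimartingale property fails is countable (Thm.~\ref{thm:unique}). Even within the domain of the universal portfolio there are paths on which a robust allocation holds Cover's weights at all times and has zero tracking error, while another holds the same weights and has linear error (Eg.~\ref{eg:same}).

\item[(3)] \emph{A bound logarithmic in the variance does not survive on the next generic domain.} For one stock and dyadic partitions, an allocation that is self-financing on all paths of finite fourth variation does no better than cash, up to a constant factor, on some paths of each integer realised variance $q$. Its tracking error at time one is at least $q/8-O(1)$ (Thm.~\ref{thm:lower}). The same theorem shows that $\eps=0$ is impossible in (1) in general.
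\end{itemize}

None of this contradicts \cite{Ch}, whose uniqueness statement concerns functionals on a whole generic domain.

\subsection{Literature positioning}

\paragraph{Pathwise wealth}
F\"ollmer's integral \cite{HF} and rough integrals underlie the model-free universal portfolios of \cite{CSW,All,HS}, and both restrict the admissible paths. Karandikar \cite{Ka} and Perkowski \& Pr\"omel \cite{PP} construct It\^o's integral as a limit that exists outside a negligible set of paths. Nearest to our construction are the approximation theorems of Levental \& Skorohod \cite{LS} and Bank \& Baum \cite{BB}, in which gains under one law are tracked almost surely, within a tolerance, by strategies of finite variation. We require exact equality of both holdings and wealth, at every path of a compact set, by a strategy defined on all paths, and we give a necessary and sufficient condition. We know of no earlier result of this kind. Table~\ref{tab} compares these constructions.

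\paragraph{Beyond semimartingales}
Arbitrage with fractional Brownian motion is classical \cite{Ro}, and for $H>\frac12$ very general random variables are pathwise integrals against it \cite{MSV}. Cheridito \cite{Che} showed that its sum with an independent Brownian motion is not a semimartingale for $\frac12<H\le\frac34$. Arbitrage is nevertheless excluded for suitably smooth strategies in this model and in related pathwise settings \cite{BSV,SV}. In the known examples the profit comes from positions visible along the realised path. In ours, the positions along the path and the profit are prescribed independently.

\paragraph{Methods}
The plan of obtaining approximation by duality and exact interpolation by successive corrections is that of the Rudin--Carleson--Bishop theorem \cite{Bi}. Statement (1) is in the spirit of Alberti's Lusin theorem for gradients \cite{Al}. Passing from a discrete hedging duality to a weak limit is familiar from robust hedging, for instance \cite{DS}. Lem.~\ref{lem:split} is a variant of a decomposition in \cite{BS}, and Thm.~\ref{thm:lower} uses the diagonal argument behind Baire's theorem on pointwise limits.

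\begin{table}[htbp]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Article} & \textbf{Wealth defined on} & \textbf{Agreement with It\^o wealth}\\
\midrule
F\"ollmer (1981) & paths with quadratic variation & exact, for gradient strategies\\
Karandikar (1995) & almost all semimartingale paths & exact, almost surely\\
Bank \& Baum (2004) & almost all paths of one law & within $\eps$, almost surely\\
Perkowski \& Pr\"omel (2016) & typical continuous paths & exact, under martingale laws\\
\midrule
This article & all positive c\`adl\`ag paths & exact, with probability $1-\eps$\\
\bottomrule
\end{tabular}
\caption{Constructions of the wealth of a continuously rebalanced strategy.}
\label{tab}
\end{table}

\section{Notations}

The market consists of $d\geq1$ stocks and of cash with price one. Let $D$ be the set of c\`adl\`ag paths $x:\R_+\to(0,\infty)^d$ whose left limits are also in $(0,\infty)^d$, with $x(0-):=x(0)$. The full price vector is $p(t):=(1,x(t))$. We write $x_t$ for the path stopped at $t$, and $x_{t-}$ for the path that equals $x$ before $t$ and $x(t-)$ from $t$ on. Let $C\subset D$ consist of the continuous paths with $x(0)=\one:=(1,\dots,1)$, under locally uniform convergence. A \emph{law} is a Borel probability on $C$. It is \emph{carried} by a set if that set contains a Borel set of full measure. The canonical filtration is $\F_t:=\sigma(x_t)$.

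For vectors, $|\cdot|$ is the $\ell^1$ norm, $|\cdot|_\infty$ is the maximum norm, and quotients are componentwise. Put $\Sx:=\{a\in\R_+^d:|a|\le1\}$. The set of paths whose coordinates stay in $[1/R,R]$ during $[0,T]$ is denoted by $D_{T,R}$ and carries the pseudometric $\int_0^T|x(t)-y(t)|\,dt$.

A \emph{partition sequence} $\pi$ consists of finite partitions $\pi_n=\{0=t_0<t_1<\cdots\}$ whose last points tend to infinity and whose mesh tends to zero on compacts. The step approximations of $x$ are
\[
x^n:=\sum_{i}x(t_{i+1})\I_{[t_i,t_{i+1})}.
\]
The \emph{dyadic} sequence is $\pi_n=2^{-n}\Z\cap[0,n]$.

\section{Foundation}

We first recall what we need from \cite[\S3, \S4]{Ch}. Robust portfolios are introduced in \S\ref{sec:robust}. The constraint that It\^o calculus places on self-financing allocations is recorded in \S\ref{sec:semi}.

\subsection{Self-financing allocations}

Fix $\pi$. A non-empty $\Omega\subset D$ is \emph{generic} if, for each $x\in\Omega$ and each $t$, it contains $x^n_t$ for all large $n$ (when $t>0$), and contains $x_{t-}+e\I_{[t,\infty)}$ for all $e$ in some convex neighbourhood of $0$ that includes $x(t)-x(t-)$. The set $D$ is generic. So is, for even $k$, the set $V_k$ of paths for which $\sum_{t_i\le t}(x(t_{i+1})-x(t_i))^{\otimes k}$ converges in the Skorokhod topology. We write $QV:=V_2$.

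A functional $F(t,x)=F(t,x_t)$ on $\Omega$ is \emph{$\pi$-continuous} if the following hold for each $x\in\Omega$. The function $t\mapsto F(t,x_t)$ is c\`adl\`ag with left limits $F(t,x_{t-})$. If $s_n\to t$ and $t_n'$ is the last point of $\pi_n$ before $t$ (zero if $t=0$), then
\[
F(s_n,x^n_{s_n})\to\begin{cases}F(t,x_{t-})&\text{if }s_n<t'_n,\\ F(t,x_t)&\text{if }s_n\ge t_n',\end{cases}
\qquad
F(s_n,x^n_{s_n-})\to\begin{cases}F(t,x_{t-})&\text{if }s_n\le t'_n,\\ F(t,x_t)&\text{if }s_n> t_n'.\end{cases}
\]
The regulated functionals of \cite{Ch} are identified here with their $\pi$-continuous versions.

\begin{Def}[Self-financing]
A portfolio is a $\pi$-continuous functional $\Pi=(\psi,\phi)\in\R\times\R^d$ of cash and share holdings. Its value is $V:=p\cdot\Pi$. It is \emph{self-financing} if, for all $x\in\Omega$ and $t,h\ge0$,
\begin{align}
p(t)\cdot\big(\Pi(t,x_t)-\Pi(t,x_{t-})\big)&=0,\label{eq:sf1}\\
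p(t)\cdot\big(\Pi(t+h,x_t)-\Pi(t,x_t)\big)&=0.\label{eq:sf2}
\end{align}
An \emph{allocation} is a $\pi$-continuous functional $\theta$ with values in $\Sx$. It is \emph{self-financing on $\Omega$} if $\theta_i=\phi_ix_i/V$ for some self-financing portfolio with $V>0$.
\end{Def}

\begin{Thm}[{\cite[Thm.~3.20, Prop.~4.6, Cor.~4.8, Thm.~4.11]{Ch}}]\label{thm:chiu}
A self-financing allocation $\theta$ has exactly one such portfolio with initial value one. Its value $W=W(\theta)$, called the wealth, and its shares $\phi=W\theta/x$ satisfy, for all $x\in\Omega$,
\begin{align}
W(t,x)&=1+\lim_n\sum_{0<t_i\le t}\phi(t_i,x^n_{t_i-})\cdot\big(x(t_{i+1})-x(t_i)\big)\label{eq:gain}\\
&=\lim_n\prod_{0<t_i\le t}\Big(1+\theta(t_i,x^n_{t_i-})\cdot\frac{x(t_{i+1})-x(t_i)}{x(t_i)}\Big).\label{eq:prod}
\end{align}
\end{Thm}

We call $\theta$ \emph{Borel} if it is the restriction of a Borel map on $\R_+\times D$, for the Skorokhod topology. By \eqref{eq:prod}, the same is then true of $W$ and $\phi$.

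\begin{Eg}[Cover's portfolio]\label{eg:cover}
Let $d=1$. On paths in $QV$ with bounded relative jumps, the constant allocations $b\in[0,1]$ and their wealth-weighted average $\widehat\theta$ are Borel and self-financing \cite[\S5.2]{Ch}. For $x\in C\cap QV$ with realised variance $Q:=[\ln x]$,
\[
W_t(b)=x(t)^be^{b(1-b)Q(t)/2},\qquad \widehat W_t:=W_t(\widehat\theta)=\int_0^1W_t(b)\,db,\qquad \widehat\theta_t=\frac1{\widehat W_t}\int_0^1bW_t(b)\,db.
\]
Put $W^*_t:=\max_bW_t(b)$. The \emph{tracking error} of an allocation $\theta$ is $\ln(W^*_t/W_t(\theta))$.
\end{Eg}

\subsection{Robust portfolios}\label{sec:robust}

\begin{Def}[Robust]
A map $F$ on $\R_+\times D$ is \emph{robust} if $F(t,x)$ depends only on $t$ and the restriction of $x$ to $[0,t)$, and $F$ is bounded and continuous on every $[0,T]\times D_{T,R}$. A \emph{robust portfolio} is a robust $\R^{d+1}$-valued map satisfying \eqref{eq:sf2}. If its values lie in $\R_+^{d+1}\setminus\{0\}$, the weights $\theta_i=\phi_ix_i/V$ form a \emph{robust allocation}.
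\end{Def}

\begin{Lem}\label{lem:robust}
A robust allocation is Borel, and it is self-financing on $D$ for every partition sequence. Its wealth is $V(t,x)/V(0,x)$.
\end{Lem}

\begin{proof}
We have $\Pi(t,x_t)=\Pi(t,x_{t-})=\Pi(t,x)$, which gives \eqref{eq:sf1}. By right-continuity $x^n\to x$ pointwise, and for each $T$ these paths eventually lie in a common $D_{T,R}$. Hence $\Pi(s_n,x^n)\to\Pi(t,x)$ whenever $s_n\to t$, and $\Pi$ is $\pi$-continuous. The functional $x(t)$ is $\pi$-continuous too, and so are $V>0$ and $\theta$. Finally, the sets $D_{T,R}$ are Borel, and on each of them Skorokhod convergence implies convergence in the pseudometric.
\end{proof}

A robust map has \emph{finite speed} if it is Lipschitz in $t$, uniformly on every $[0,T]\times D_{T,R}$. Such maps are closed under sums and products. A \emph{finite-speed portfolio} is such a map $\Gamma\in\R^{d+1}$ with $p\cdot\dot\Gamma=0$ for almost all $t$, along every path. It satisfies \eqref{eq:sf2}, since the price along $x_t$ is constant after $t$.

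\begin{Lem}\label{lem:int}
Let $A$ be robust with finite speed. Let $g(t,x)$ be a continuous function of $x(t)$ and of finitely many robust maps, bounded on every $[0,T]\times D_{T,R}$. Then $\int_0^tg\,dA$ is robust with finite speed.
\end{Lem}

\begin{proof}
Only continuity in $x$ needs an argument. If $y_n\to x$ in $D_{T,R}$, then $g(\cdot,y_n)\to g(\cdot,x)$ in measure, hence in $L^1[0,T]$. The derivatives $\dot A(\cdot,y_n)$ are uniformly bounded and their primitives converge, so they converge weak$^*$ in $L^\infty[0,T]$ to $\dot A(\cdot,x)$. Therefore the integrals converge.
\end{proof}

\subsection{Semimartingale laws}\label{sec:semi}

Let $X$ be a continuous adapted process on $[s,u]$. A \emph{simple integral of size $c$} is a sum $\sum_jh_j\cdot(X(v_{j+1})-X(v_j))$ over a deterministic partition $(v_j)$ of $[s,u]$, where $h_j$ is measurable at time $v_j$ and $|h_j|_\infty\le c$. We use three classical facts \cite[Ch.~II, III]{Pr}, \cite{BSi}.

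\begin{itemize}
\item[(S1)] (Bichteler--Dellacherie) $X$ is a semimartingale if and only if its simple integrals of size one are bounded in probability.
\item[(S2)] (Quasimartingales) If $X$ is bounded and the expectations of these integrals are bounded, then $X$ is a semimartingale.
\item[(S3)] If $X$ is a semimartingale and adapted c\`agl\`ad processes converge uniformly in probability, then so do their It\^o integrals.
\end{itemize}

Semimartingales are understood in the usual augmentation of the filtration. Since $X$ is continuous, a small delay of the $v_j$ shows that the unaugmented filtration suffices in (S1) and (S2). By (S1), the semimartingale property survives conditioning on an event of positive probability. So do It\^o integrals of continuous adapted processes, which are limits of Riemann sums by (S3).

An \emph{$[s,u]$-semimartingale law} is a law under which $(x(t))_{s\le t\le u}$ is a semimartingale for $(\F_t)$.

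\begin{Prop}[It\^o's wealth equation]\label{prop:ito}
Let $\theta$ be Borel and self-financing on a generic $\Omega$. Under every $[s,u]$-semimartingale law carried by $\Omega$, almost surely,
\[
W(t)-W(s)=\int_s^t\frac{W\theta}{x}\cdot dx,\qquad s\le t\le u.
\]
\end{Prop}

\begin{proof}
Let $x\in\Omega\cap C$. Since $x_t=x_{t-}$, the functions $W(\cdot,x)$ and $\phi(\cdot,x)$ are continuous, and $\phi(s_n,x^n_{s_n-})\to\phi(t,x)$ whenever $s_n\to t$. By compactness of $[s,u]$,
\[
\max_{s<t_i\le u}\big|\phi(t_i,x^n_{t_i-})-\phi(t_i,x)\big|\to0.
\]
Let $H^n$ equal $\phi(t_i,x^n_{t_i-})$ on $(t_i,t_{i+1}]$ for $t_i>s$, and $\phi(s,x)$ up to the first such $t_i$. It is adapted, because $x^n_{t_i-}$ is a Borel function of $x(t_1),\dots,x(t_i)$, and it converges uniformly on $[s,u]$ to $\phi$. By \eqref{eq:gain}, $\int_s^tH^n\cdot dx\to W(t)-W(s)$ on each path, since the two boundary terms vanish in the limit. Now apply (S3).
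\end{proof}

\section{Extension of allocations}

In this section $K\subset C$ is non-empty and compact. We prove the converse of Prop.~\ref{prop:ito} in three stages. Lem.~\ref{lem:tree} treats a hedging problem on a finite tree. Lem.~\ref{lem:approx} turns its solution into a finite-speed portfolio with approximately the prescribed holdings. Thm.~\ref{thm:main} combines a sequence of these portfolios into an exact extension. Examples follow.

\subsection{The extension theorem}

\begin{Def}[Consistent datum]
A \emph{datum} on $K$ is a continuous map $(a,w):\R_+\times K\to\Sx\times(0,\infty)$ with $w(0,\cdot)=1$, whose value at $(t,x)$ depends only on $(t,x_t)$. Its shares and its full holdings are
\[
f:=wa/x,\qquad G:=(w-f\cdot x,\ f)\in\R_+^{d+1}\setminus\{0\}.
\]
An allocation $\theta$ \emph{realises} the datum if $\theta=a$ and $W(\theta)=w$ on $\R_+\times K$. The datum is \emph{consistent} if, for all $s<u$ and every $[s,u]$-semimartingale law carried by $K$,
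\[
w(u)-w(s)=\int_s^uf\cdot dx\quad\text{almost surely}.
\]
\end{Def}

Fix a datum, $T>0$ and $\eps\in(0,1)$. The set $\KK:=\{(t,y_t):t\le T,\ y\in K\}$, with the uniform metric on the second coordinate, is a continuous image of the compact set $[0,T]\times K$. Hence $w$ and $f$ are uniformly continuous functions on $\KK$.

For $N\ge1$ put $r_i:=iT/N$ and $\rho:=N^{-2}$. A \emph{node} of depth $i\le N$ is a sequence $z=(z_0,\dots,z_i)$ in $\rho\Z^d$, with $z_0=\one$, for which some $y\in K$ satisfies
\[
|z_j-y(r_j)|_\infty\le2\rho\qquad(j\le i).
\]
Such a $y$ is a \emph{witness} of $z$ and of all its ancestors. The nodes form a finite tree in which every node of depth less than $N$ has a child. Choose a witness $y^z$ for each node, and evaluate functions on $\KK$ at $z$ by using the point $(r_i,y^z_{r_i})$.

Below, $o(1)$ refers to $N\to\infty$ and is uniform over the tree. By equicontinuity of $K$, changing the witness moves the point $(r_i,y^z_{r_i})$ by $o(1)$. For an edge from $z$ to a child $z'$ put
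\[
\Delta:=z'_{i+1}-z_i,\qquad e:=w(z')-w(z)-f(z)\cdot\Delta.
\]
Both are $o(1)$. For $\sigma\in\{-1,1\}$ let $U_\sigma:=0$ at depth $N$ and, going backwards,
\begin{equation}\label{eq:U}
U_\sigma(z):=\Big(\min_{|h|_\infty\le\eps}\ \max_{z'\text{ child of }z}\big[U_\sigma(z')+\sigma(e-h\cdot\Delta)\big]\Big)^+.
\end{equation}
Thus $U_1(z)$ is the extra capital needed to stay above $w$ from $z$ onwards, using holdings within $\eps$ of $f$.

\begin{Lem}[Vanishing cost]\label{lem:tree}
If the datum is consistent, then $\max_zU_\sigma(z)\to0$ as $N\to\infty$, for both signs $\sigma$.
\end{Lem}

\begin{proof}
Suppose that $U_\sigma(z^N)\ge\delta>0$ for nodes $z^N$, along a subsequence of $N$.

\emph{Step 1: a dual chain.} By the minimax theorem, each node with $U_\sigma(z)>0$ has a probability on its children for which
\[
U_\sigma(z)=\E[U_\sigma(z')+\sigma e]-\eps|\E\Delta|.
\]
Start a Markov chain with these transitions at $z^N$, of depth $i_0$, and absorb it at the first node where $U_\sigma=0$. Denote its states by $Z_{i_0},\dots,Z_N$. Let $\Delta_i,e_i$ belong to the edge from $Z_i$ to $Z_{i+1}$, and be zero after absorption. Summing gives
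\begin{equation}\label{eq:dual}
\delta+\eps M_N\le\sigma\,\E\sum_ie_i,\qquad\text{where } M_N:=\E\sum_i\big|\E[\Delta_i\mid Z_i]\big|.
\end{equation}
The state $Z_i$ determines the earlier ones. If each $g_i$ is a function of $Z_i$ with $|g_i|_\infty\le1$, then
\begin{equation}\label{eq:mv}
\Big|\E\sum_ig_i\cdot\Delta_i\Big|\le M_N.
\end{equation}

\emph{Step 2: a weak limit.} Let $Y^N$ be the chosen witness of the absorbing node, and let $\tau^N:=r_k$, where $k$ is the depth of that node. Along a further subsequence, $r_{i_0}\to s$, $M_N\to M\in[0,\infty]$, and $(Y^N,\tau^N)$ converges in distribution to some $(Y,\tau)$ in $K\times[s,T]$. For $t\in[s,T]$ put
\[
\omega(t):=(t\wedge\tau,Y_{t\wedge\tau})\in\KK,\qquad X(t):=Y(t\wedge\tau).
\]
Take $s=v_0\le\dots\le v_m=T$ and indices $i_0\le\dots\le i_m=N$ with $r_{i_j}\to v_j$. Since $Y^N$ is a witness of every $Z_i$, for continuous $g_j:\KK\to\R^d$ we obtain
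\begin{equation}\label{eq:lim}
\E\sum_{j<m}g_j(Z_{i_j})\cdot\sum_{i_j\le i<i_{j+1}}\Delta_i\ \longrightarrow\ \E\sum_{j<m}g_j(\omega(v_j))\cdot\big(X(v_{j+1})-X(v_j)\big).
\end{equation}
Likewise $\E[w(Z_N)-w(Z_{i_0})]\to\E[w(\omega(T))-w(\omega(s))]$.

Choose $\eta>0$ such that $|f(t,y)-f(t',y)|_\infty\le\eps/3$ for $y\in K$ and $t,t'\le T$ with $|t-t'|\le\eta$. Fix a partition $(v_j)$ of mesh less than $\eta$, and put
\[
I(t):=w(\omega(t))-w(\omega(s))-\sum_{j<m}f(\omega(v_j))\cdot\big(X(v_{j+1}\wedge t)-X(v_j\wedge t)\big).
\]
For large $N$ we have $|f(Z_i)-f(Z_{i_j})|_\infty\le\eps/2$ whenever $i_j\le i<i_{j+1}$. By \eqref{eq:mv}, replacing $f(Z_i)$ with $f(Z_{i_j})$ in each $e_i$ changes the right-hand side of \eqref{eq:dual} by at most $\eps M_N/2$. Using \eqref{eq:lim} with $g_j=f$, we get
\begin{equation}\label{eq:contra}
\delta+\tfrac12\eps M\le\sigma\,\E I(T).
\end{equation}
The process $I$ is bounded by a constant $c$. So $M<\infty$, and also $s<T$.

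\emph{Step 3: consistency.} By \eqref{eq:mv} and \eqref{eq:lim} for arbitrary partitions, simple integrals of $X$ of size one with continuous coefficients $g_j(\omega(v_j))$ have expectation at most $M$. This extends to Borel $g_j$ by approximation in $L^1$. Since $\omega(t)$ determines the past of $\omega$, it covers all simple integrals of size one in the filtration of $\omega$. By (S2), $X$ is a semimartingale on $[s,T]$.

Let $u\in(s,T]$ be such that $\{\tau\ge u\}$ has positive probability. On this event $\omega(t)=(t,Y_t)$ for $t\le u$. So the conditional law of $Y$ is an $[s,u]$-semimartingale law carried by $K$, and consistency gives
\[
w(\omega(u))-w(\omega(s))=\int_s^uf(\omega)\cdot dX\quad\text{almost surely on }\{\tau\ge u\}.
\]
Both sides are continuous in $u$ and constant after $\tau$. Using rational $u$, we see that the identity holds almost surely for all $u\in[s,T]$. Hence $I=\int g\cdot dX$, where $g(t):=f(\omega(t))-f(\omega(v_j))$ on $(v_j,v_{j+1}]$, and $|g|_\infty\le\eps/2$.

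Approximate $I$ by Riemann sums along refinements of $(v_j)$ with vanishing mesh, and stop each sum at the first grid point where its absolute value exceeds $c+1$. The stopped sums are simple integrals of size $\eps/2$. They are uniformly bounded because $X$ is, and they converge to $I(T)$ in probability by (S3). Therefore $\sigma\,\E I(T)\le\eps M/2$, which contradicts \eqref{eq:contra}.
\end{proof}

\begin{Lem}[Approximate extension]\label{lem:approx}
Let the datum be consistent. For all $T,\delta>0$ there is a finite-speed portfolio $\Gamma$, whose coordinates are bounded below on $\R_+\times D$ by a positive constant, such that $|\Gamma-G|\le\delta$ on $[0,T]\times K$.
\end{Lem}

\begin{proof}
\emph{Step 1: steering on the tree.} We define holdings $H(z)$ and a surplus $J(z)$, starting from $J=0$ at the root. At a node $z$ of depth less than $N$, take $\sigma=1$ if $J(z)<0$ and $\sigma=-1$ otherwise. Let $h$ be a minimiser in \eqref{eq:U} for this sign, and put
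\[
H(z):=f(z)+h,\qquad J(z'):=J(z)+h\cdot\Delta-e=J(z)+H(z)\cdot\Delta-\big(w(z')-w(z)\big).
\]
Then $\sigma(J(z')-J(z))\ge U_\sigma(z')-U_\sigma(z)$. Along a run of nodes with the same sign $\sigma$, the quantity $|J|=-\sigma J$ therefore increases by at most $\max U_\sigma$. Each run begins with $J=o(1)$, since one step changes $J$ by $o(1)$. By Lem.~\ref{lem:tree}, $J=o(1)$ on the whole tree.

For $z$ of depth $i<N$ write $H_j:=H(z_0,\dots,z_j)$. Summation by parts gives the cash position
\begin{equation}\label{eq:cash}
1-H_0\cdot\one-\sum_{j=1}^iz_j\cdot(H_j-H_{j-1})=w(z)-H_i\cdot z_i+J(z).
\end{equation}

\emph{Step 2: smoothing.} Put $H:=0$ on grid sequences that are not nodes. Choose $\gamma\in(0,T/N)$ such that, on $[0,T]$, no coordinate of a path in $K$ moves by more than $\rho$ within time $\gamma$. For $x\in D$ put $\zeta_0:=\one$ and, for $j\ge1$,
\[
\bar x_j:=\frac1\gamma\int_{r_j-\gamma}^{r_j}x(t)\,dt,\qquad \zeta_j:=\rho\lfloor\bar x_j/\rho+\xi_j\rfloor,
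\]
where the $\xi_j$ are independent and uniform on $[0,1)^d$. Then $\bar H_i(x):=\E H(\zeta_0,\dots,\zeta_i)$ is a bounded continuous function of $\bar x_1,\dots,\bar x_i$.

Let $\phi$ start at $\bar H_0$, move linearly from $\bar H_{i-1}$ to $\bar H_i$ during $[r_i,r_i+\gamma]$ for $1\le i<N$, and stay constant otherwise. Put $\psi:=1-\bar H_0\cdot\one-\int_0^tx\cdot d\phi$. By Lem.~\ref{lem:int}, $(\psi,\phi)$ is a finite-speed portfolio.

Let $x\in K$. Then $(\zeta_0,\dots,\zeta_i)$ is always a node with witness $x$, and the prices paid in the $j$th trade are within $3\rho$ of $\zeta_j$ in each coordinate. After the $i$th trade, $\psi$ is thus the expectation of \eqref{eq:cash} up to $O(N\rho)=o(1)$. So at that time $(\psi,\phi)=G(r_i,x)+O(\eps)+o(1)$, where the constant in $O(\eps)$ depends only on $K$, $T$ and $d$. During a single trade the holdings move by $O(\eps)+o(1)$. Given $\eta>0$, we may therefore choose $\eps$ and then $N$ so that $|(\psi,\phi)-G|\le\eta$ on $[0,T]\times K$.

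\emph{Step 3: positivity.} Add $2\eta$ to every coordinate and call the result $\Gamma'$. Let $m(t,x)$ be the least value of any coordinate of $\Gamma'$ up to time $t$. It is robust, $m(0,\cdot)\ge\eta$, and $m\ge\eta$ on $[0,T]\times K$. With $\tau_c:=\inf\{t:m(t,x)\le c\}$, put
\[
\Gamma(t):=\Gamma'(0)+\int_0^t\min\big\{1,(2m/\eta-1)^+\big\}\,d\Gamma'=\frac2\eta\int_{\eta/2}^{\eta}\Gamma'(t\wedge\tau_c)\,dc.
\]
By the first expression, $\Gamma$ is a finite-speed portfolio equal to $\Gamma'$ on $[0,T]\times K$. By the second, its coordinates are everywhere at least $\eta/2$. Take $\eta=\delta/(2d+3)$.
\end{proof}

\begin{Thm}[Extension]\label{thm:main}
For a datum on a compact set $K\subset C$, the following are equivalent:
\begin{itemize}
\item[(i)] For some partition sequence, it is realised by a Borel allocation that is self-financing on some generic $\Omega\supset K$.
\item[(ii)] It is consistent.
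\item[(iii)] It is realised by a robust allocation.
\end{itemize}
\end{Thm}

\begin{proof}
Lem.~\ref{lem:robust} gives (iii)$\Rightarrow$(i), and Prop.~\ref{prop:ito} gives (i)$\Rightarrow$(ii). Assume (ii), and let $\Gamma^k$ be given by Lem.~\ref{lem:approx} with $T=k$ and $\delta=2^{-k}$. Away from $K$ these portfolios need not converge. We therefore sell each of them as the path moves away from $K$, and invest the proceeds in its predecessor. The distance
\[
\varrho(t,x):=\min_{y\in K}\int_0^t|x(s)-y(s)|\,ds
\]
is robust, has finite speed, is non-decreasing in $t$, and vanishes for $x\in K$.

\emph{Step 1: recursion.} We construct non-negative finite-speed portfolios $\Pi^k$ such that $\Pi^k=\Gamma^k$ on $\R_+\times K$ and $|\Pi^k|$ is bounded away from zero on every $[0,T]\times D_{T,R}$. Put $\Pi^1:=\Gamma^1$, and suppose $\Pi^k$ is given.

There is $\eta_k>0$ with the following property: if $t\le k$, $x\in D_{k,k}$ and $\varrho(t,x)<\eta_k$, then for some $y\in K$,
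\begin{equation}\label{eq:near}
|\Pi^k(t,x)-G(t,y)|+|\Gamma^{k+1}(t,x)-G(t,y)|\le2^{1-k}.
\end{equation}
Otherwise there are counterexamples $(s_n,x^{(n)})$ with $\varrho(s_n,x^{(n)})\to0$ and minimisers $y^{(n)}\in K$. We may assume $s_n\to t$ and $y^{(n)}\to y$. The paths that equal $x^{(n)}$ before $s_n$ and $y^{(n)}$ from $s_n$ on converge to $y$ in some $D_{k,R}$. By robustness, the left-hand side of \eqref{eq:near} at $(s_n,x^{(n)},y^{(n)})$ tends to its value at $(t,y,y)$. That value is at most $2^{-k}+2^{-k-1}<2^{1-k}$, a contradiction.

Now define
\[
\chi:=(1-\varrho/\eta_k)^+,\qquad \lambda:=\frac{p\cdot\Gamma^{k+1}}{p\cdot\Pi^k},\qquad c:=-\int_0^t\lambda\,d\chi,\qquad \Pi^{k+1}:=\chi\,\Gamma^{k+1}+c\,\Pi^k.
\]
On each $[0,T]\times D_{T,R}$ the ratio $\lambda$ is bounded above and away from zero. So $\Pi^{k+1}$ is non-negative, and it is robust with finite speed by Lem.~\ref{lem:int}. Its norm is bounded away from zero there, because $\chi+c\ge\min\{1,\inf\lambda\}$. Moreover
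\[
p\cdot\dot\Pi^{k+1}=\dot\chi\,p\cdot\Gamma^{k+1}+\dot c\,p\cdot\Pi^k=0
\]
for almost all $t$. For $x\in K$ we have $\chi=1$ and $c=0$. This completes the recursion.

\emph{Step 2: convergence.} Fix an integer $L$, and put $g:=\min_{[0,L]\times K}|G|>0$ and $\alpha_k:=2^{2-k}/g$. Let $k\ge L$ be so large that $2^{1-k}\le g/2$. Let $t\le L$ and $x\in D_{L,L}$. After stopping $x$ at $L$ we may apply \eqref{eq:near}. Wherever $\chi>0$, it gives $|\Pi^k|\ge g/2$, and hence
\[
|\Gamma^{k+1}-\Pi^k|\le\alpha_k|\Pi^k|,\qquad|\lambda-1|\le L^2\alpha_k.
\]
The measure $d\chi$ is carried by $\{\chi>0\}$, so $|c-(1-\chi)|\le L^2\alpha_k(1-\chi)$. It follows that
\[
|\Pi^{k+1}-\Pi^k|=\big|\chi(\Gamma^{k+1}-\Pi^k)+(c-1+\chi)\Pi^k\big|\le L^2\alpha_k|\Pi^k|\quad\text{on }[0,L]\times D_{L,L}.
\]
Since $\sum\alpha_k<\infty$, the $\Pi^k$ converge uniformly on this set, to a limit whose norm is bounded and bounded away from zero. As $L$ is arbitrary, the limit $\Pi$ is robust with values in $\R^{d+1}_+\setminus\{0\}$. Identity \eqref{eq:sf2} passes to the limit. On $\R_+\times K$ we have $\Pi=\lim\Gamma^k=G$, so the allocation of $\Pi$ realises the datum.
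\end{proof}

\begin{Rem}
The extension depends on $K$. The theorem gives no bound on its turnover, and no guarantee of performance outside $K$.
\end{Rem}

\subsection{Examples}

We first consider data that come from an existing strategy.

\begin{Eg}[Cover's portfolio on all paths]
Let $d=1$. Let $K\subset C$ be a compact set on which the sums of squared increments of $\ln x$ along $\pi$ converge, uniformly on each $[0,T]\times K$. Then $Q$ is jointly continuous on $\R_+\times K$, so $(\widehat\theta,\widehat W)$ is a datum. It satisfies Thm.~\ref{thm:main}(i). Hence one robust allocation has Cover's weights, wealth and tracking error at all times on every path of $K$.
\end{Eg}

\begin{Lem}\label{lem:lusin}
Let $P$ be a law carried by $A$, and let $\eps>0$. Let $(a,w)$ be a continuous process in $\Sx\times(0,\infty)$, adapted to the augmented filtration, with $a(0)$ deterministic and $w(0)=1$. Then $(a,w)$ is a datum on some compact $K\subset A$ with $P(K)\ge1-\eps$.
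\end{Lem}

\begin{proof}
For rational $t>0$, the value $(a,w)(t)$ is a limit from the left, so it almost surely equals a Borel function of $x_t$. Shrink $A$ to a Borel set of full measure on which all these equalities hold. By continuity, the value at any $t$ then depends only on $x_t$. Apply Lusin's theorem to the map $x\mapsto(a,w)(\cdot,x)$ from $A$ into the Polish space of continuous functions.
\end{proof}

\begin{Cor}[Robust versions]\label{cor:lusin}
Let $P$ be a law and $\eps>0$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $(a,w)=(\theta,W(\theta))$, where $\theta$ is Borel and self-financing on a generic set that carries $P$.
\item[(ii)] $x$ is a semimartingale under $P$, $a$ is a continuous adapted process in $\Sx$ with $a(0)$ deterministic, and $w$ solves It\^o's equation $dw=(wa/x)\cdot dx$ with $w(0)=1$.
\end{itemize}
Then there is a robust allocation which, with probability at least $1-\eps$, has weights $a$ and wealth $w$ for all $t\ge0$.
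\end{Cor}

\begin{proof}
In case (i), combine Lem.~\ref{lem:lusin} with Thm.~\ref{thm:main}. In case (ii), by (S3) there is a fixed sequence of partitions along which the left Riemann sums of $wa/x$ converge locally uniformly to $w-1$, on a set $A$ of full measure. Take $K\subset A$ from Lem.~\ref{lem:lusin}. Under any $[s,u]$-semimartingale law carried by $K$, the increments of the same sums over $[s,u]$ converge in probability to the It\^o integral. So the datum is consistent, and Thm.~\ref{thm:main} applies.
\end{proof}

\begin{Rem}
Case (i) includes the universal portfolio over the convex hull of Borel strategies \cite[Thm.~5.20]{Ch}. The error bounds of \cite[Thm.~5.26, Cor.~5.28]{Ch} then hold for its robust version on the event of agreement, under their original hypotheses. In case (ii) the strategy need not be a gradient, and its wealth may involve L\'evy areas.
\end{Rem}

At the other extreme, consistency may be vacuous. Call a Borel subset of $C$ \emph{polar} if it is null for every $[s,u]$-semimartingale law, for all $s<u$.

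\begin{Cor}[Arbitrary wealth]\label{cor:polar}
Every datum on $K$ is realised by a robust allocation if and only if $K$ is polar.
\end{Cor}

\begin{proof}
On a polar set every datum is consistent. If an $[s,u]$-semimartingale law charges $K$, conditioning it on $K$ shows that the datum $(0,e^t)$ is not consistent.
\end{proof}

\begin{Lem}\label{lem:fbm}
Let $d=1$, let $B^H$ be a fractional Brownian motion, and let $B$ be an independent Brownian motion. The law of $\exp(B^H)$ for $H\ne\frac12$, and the law of $\exp(B+B^H)$ for $\frac12<H<\frac34$, are carried by polar sets.
\end{Lem}

\begin{proof}
We use the correlation of successive increments, which also underlies \cite{Ro,Che}. Fix an interval with dyadic endpoints. Let $\Delta_1,\dots,\Delta_N$ be the increments of $\ln x$ on it at mesh $2^{-n}$, with covariance matrix $\Sigma$ and common standard deviation $\sigma_n$. The quadratic form $S_n:=\sum_i\Delta_{i-1}\Delta_i$ has operator norm at most one. Hence
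\[
\E S_n=(N-1)(2^{2H-1}-1)4^{-nH},\qquad\operatorname{Var}S_n\le2\sum_{i,j}\Sigma_{ij}^2.
\]
The fractional part contributes $O(4^{-nH}(1+|i-j|)^{2H-2})$ to $\Sigma_{ij}$, and $B$ contributes $2^{-n}$ on the diagonal. So $\operatorname{Var}S_n/(\E S_n)^2$ is $O(2^{-n}\sum_{k\le N}k^{4H-4})$, plus $O(2^{n(4H-3)})$ in the second case. This is summable in $n$.

By Borel--Cantelli, almost surely $|S_n|\ge\frac12|\E S_n|$ and $\max_i|\Delta_i|\le n\sigma_n$ for all large $n$. Let $I_n$ be the simple integral of $\ln x$ with coefficients $\Delta_{i-1}/(n\sigma_n)$, clipped to $[-1,1]$. Eventually $|I_n|$ is at least a positive multiple of $2^{n(1-H)}/n$ in the first case, and of $2^{n(3/2-2H)}/n$ in the second. So the law is carried by the set where $|I_n|\to\infty$ for every interval with dyadic endpoints. This set is polar by (S1), because $\ln x$ is a semimartingale wherever $x$ is.
\end{proof}

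\begin{Eg}[Growth without holding the stock]\label{eg:cash}
Let $P$ be one of these laws and $\eps\in(0,1)$. There is a robust allocation $\theta$ with $W(\theta)\ge1-\eps$ on all of $\R_+\times D$, such that
\[
P\big(\theta(t,x)=0\text{ and }W(\theta)(t,x)=e^t\text{ for all }t\ge0\big)\ge1-\eps.
\]
So the absence of relative arbitrage \cite[Cor.~3.26]{Ch} cannot be strengthened to a positive lower bound on the worst loss in terms of the possible gain, even for a gain made with zero weights.
\end{Eg}

\begin{proof}
Take a compact polar $K$ with $P(K)\ge1-\eps$. By Cor.~\ref{cor:polar}, a non-negative robust portfolio $\Pi$ realises the datum $(0,(e^t-1+\eps)/\eps)$, with $\Pi(0,\cdot)=(1,0)$. Use the portfolio $\eps\Pi+(1-\eps)(1,0)$.
\end{proof}

\begin{Eg}[Cover's weights with another wealth]\label{eg:same}
Let $\pi$ be dyadic and $x=\exp(B+B^H)$ with $\frac12<H<\frac34$. Almost surely $Q(t)=t$, so the path lies in the domain of Cover's portfolio. Take a compact polar set of such paths with probability at least $1-\eps$. On it, both $(\widehat\theta,W^*)$ and $(\widehat\theta,e^{-t}W^*)$ are realised by robust allocations. They hold exactly Cover's weights at all times, and their tracking errors are $0$ and $t$.
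\end{Eg}

\begin{Rem}[Economic interpretation]
Formula \eqref{eq:gain} evaluates the holdings on $x^n$, not on $x$. In Eg.~\ref{eg:cash} these holdings tend to zero uniformly on compacts, but they exploit the autocorrelation of the price so often that their gains do not vanish.
\end{Rem}

\section{Limits of model-free allocation}

In this section we identify the laws under which the uniqueness in Thm.~\ref{thm:chiu} holds along the realised path. We then prove a lower bound which shows that the exceptional event in Cor.~\ref{cor:lusin} is needed.

\subsection{Uniqueness path-by-path}

Fix a law $P$.

\begin{Lem}[Semimartingale part]\label{lem:split}
For $s<u$ there is $A_{s,u}\in\F_u$ such that:
\begin{itemize}
\item[(i)] if $P(A_{s,u})>0$, then $P(\cdot\mid A_{s,u})$ is an $[s,u]$-semimartingale law;
\item[(ii)] every $[s,u]$-semimartingale law is carried by $A_{s,u}$.
\end{itemize}
\end{Lem}

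\begin{proof}
Let $\mathcal G$ be the convex set of simple integrals of $x$ of size one on $[s,u]$, for the filtration $(\F_t)$. Put $\alpha:=\lim_{M\to\infty}\sup_{g\in\mathcal G}P(|g|>M)$. If two real numbers satisfy $|g|\vee|g'|>M^2$ with $M>1$, the set of $\lambda\in[0,1]$ with $|\lambda g+(1-\lambda)g'|\le M$ has length at most $2/(M-1)$. Averaging over $\lambda$ gives
\begin{equation}\label{eq:union}
\lim_{M\to\infty}\ \sup_{g,g'\in\mathcal G}P(|g|\vee|g'|>M)=\alpha.
\end{equation}
Choose $g_n\in\mathcal G$ such that $B_n:=\{|g_n|>n\}$ satisfies $P(B_n)\to\alpha$. By \eqref{eq:union}, $P(B_n\cup B_m)\to\alpha$ as $n,m\to\infty$, so the indicators of the $B_n$ are Cauchy in $L^1$. Pass to a subsequence along which they converge almost surely to the indicator of a set $B$. Then $P(B)=\alpha$, and $|g_n|\to\infty$ almost surely on $B$. For any $g_n'\in\mathcal G$, \eqref{eq:union} also gives $P(\{|g_n'|>n\}\setminus B_n)\to0$. So $\mathcal G$ is bounded in probability outside $B$.

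Put $A_{s,u}:=\{|g_n|\not\to\infty\}$. It is almost surely disjoint from $B$, and both assertions follow from (S1).
\end{proof}

By (i) and (ii), $A_{s,u}$ is unique up to $P$-null sets, and $A_{s,u}\subset A_{s',u'}$ almost surely when $[s',u']\subset[s,u]$.

\begin{Def}[Singular times]
The \emph{singular set} of $P$ is the random closed set
\[
\mathcal Z(x):=\R_+\setminus\bigcup\big\{(s,u):0\le s<u\text{ rational},\ x\in A_{s,u}\big\}.
\]
\end{Def}

\begin{Thm}[When weights determine wealth]\label{thm:unique}
The following are equivalent:
\begin{itemize}
\item[(i)] $\mathcal Z$ is almost surely countable.
\item[(ii)] For every $T$ and any two Borel allocations $\theta,\theta'$, each self-financing on a generic set that carries $P$,
\[
P\big(\theta=\theta'\text{ on }[0,T],\ W_T(\theta)\ne W_T(\theta')\big)=0.
\]
\item[(iii)] For every robust allocation $\theta$, almost surely on $\{\theta(\cdot,x)\equiv0\}$ we have $W(\theta)(\cdot,x)\equiv1$.
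\end{itemize}
\end{Thm}

\begin{proof}
Assume (i). By Prop.~\ref{prop:ito}, under $P(\cdot\mid A_{s,u})$ the process $W_t(\theta)/W_s(\theta)$ is the stochastic exponential of $\int_s^t(\theta/x)\cdot dx$ on $[s,u]$, and likewise for $\theta'$. These integrals are limits of Riemann sums. So, almost surely on the event that $\theta=\theta'$ on $[0,T]$, the ratio $W(\theta)/W(\theta')$ is constant on $[s,u]\cap[0,T]$ for all rational $s<u$ with $x\in A_{s,u}$. The ratio is continuous and takes only countably many values on $[0,T]$. It therefore equals one, which is (ii). Taking $\theta'=0$ in (ii) gives (iii).

Now suppose that (i) fails. We construct a continuous adapted process that increases only at singular times. For an integer $T$, consider the pairs $(x,L)$ in which $L$ is a continuous non-decreasing function with $L(0)=0$ and $L=1$ on $[T,\infty)$, such that
\begin{equation}\label{eq:flat}
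L(s)=L(u)\quad\text{for all rational }s<u\text{ with }x\in A_{s,u}.
\end{equation}
They form a Borel set in a Polish space. A compact set of reals carries an atomless probability if and only if it is uncountable. So the projection of this Borel set is the event that $\mathcal Z\cap[0,T]$ is uncountable. This event is analytic, and it has positive probability for some $T$. The Jankov--von Neumann theorem \cite[Thm.~18.1]{Ke} provides a universally measurable choice of $L$ on the projection. Put $L:=0$ elsewhere.

Let $\widetilde L$ be the dual predictable projection of $L$ in the augmented filtration \cite[Ch.~VI]{DM}. It is continuous, adapted and non-decreasing, it starts at zero, and $\E\int H\,d\widetilde L=\E\int H\,dL$ for all predictable $H\ge0$. In particular $\E\widetilde L(T)>0$. For rational $s$ put
\[
\tau_s:=s\vee\sup\{u>s\text{ rational}:x\in A_{s,u}\}.
\]
This is a stopping time, because $A_{s,u}\in\F_u$ decreases in $u$ up to null sets. By \eqref{eq:flat}, $dL$ does not charge the predictable interval $(s,\tau_s]$, so neither does $d\widetilde L$. Hence $\widetilde L$ satisfies \eqref{eq:flat} almost surely.

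By Lem.~\ref{lem:lusin} there is a compact $K$ with $P(K\cap\{\widetilde L(T)>0\})>0$, on which $(0,1+\widetilde L)$ is a datum and $\widetilde L$ satisfies \eqref{eq:flat} for every path. Consider any $[s,u]$-semimartingale law carried by $K$. By Lem.~\ref{lem:split}(ii), it is carried by $A_{s',u'}$ for all rational $s\le s'<u'\le u$. So $\widetilde L(s)=\widetilde L(u)$ almost surely under that law, and the datum is consistent. Thm.~\ref{thm:main} gives a robust allocation that violates (iii).
\end{proof}

\begin{Cor}[A single path]
Let $x\in C$. The weights of a robust allocation along $x$ determine its wealth along $x$ if and only if $x$ has locally finite variation outside a closed countable set of times. If $x$ has infinite variation on every interval, then any continuous weights in $\Sx$ and any continuous positive wealth starting at one occur together along $x$, for some robust allocation.
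\end{Cor}

\begin{proof}
By (S1), the point mass at $x$ is an $[s,u]$-semimartingale law exactly when $x$ has finite variation on $[s,u]$. Apply Thm.~\ref{thm:unique} and Cor.~\ref{cor:polar}.
\end{proof}

\subsection{A lower bound beyond quadratic variation}

Let $d=1$ and let $\pi$ be dyadic. For $q=1,2,\dots$ let $P_q$ be the law of $\exp(\sqrt q\,\beta)$, where $\beta$ is a standard Brownian bridge on $[0,1]$, extended by zero. Almost surely $x(1)=1$ and $Q(t)=q(t\wedge1)$. On such a path, Eg.~\ref{eg:cover} gives
\begin{equation}\label{eq:bridge}
W^*_1=e^{q/8},\qquad\widehat W_1=\int_0^1e^{qb(1-b)/2}\,db,\qquad\ln\frac{W_1^*}{\widehat W_1}=\tfrac12\ln q+O(1).
\end{equation}

\begin{Thm}[Lower bound]\label{thm:lower}
Let $\Omega$ be a generic set containing every path in $C$ that is locally H\"older of all orders below $\frac12$. This holds for $D$ and for $V_k$ with even $k\ge4$, with or without a bound on relative jumps. Let $\theta$ be self-financing on $\Omega$, not necessarily Borel, and let $\eta>0$. Then there are $c\in\R$ and paths $x^{(q)}\in\Omega\cap C$, with $x^{(q)}(1)=1$ and realised variance $Q(t)=q(t\wedge1)$, such that
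\[
\big|\ln W(\theta)(1,x^{(q)})-c\big|\le\eta\qquad\text{for all }q=1,2,\dots
\]
Each $x^{(q)}$ can be taken outside a $P_q$-null set given in advance. In particular, the tracking error of $\theta$ on $x^{(q)}$ at time one is at least $q/8-c-\eta$.
\end{Thm}

\begin{proof}
For $m\ge0$ and $0\le j<2^m$, let $e_{m,j}$ be the tent function of height $2^{-m/2-1}$ on $[j2^{-m},(j+1)2^{-m}]$. Consider the set
\[
\mathcal K:=\Big\{x=\exp\sum_{m,j}\xi_{m,j}e_{m,j}\ :\ |\xi_{m,j}|\le m+1\Big\}.
\]
Its paths are H\"older of all orders below $\frac12$, so $\mathcal K\subset\Omega$. The step path $x^n$ depends only on the coefficients of level $m<n$. By \eqref{eq:prod}, $F(x):=\ln W(\theta)(1,x)$ is, at every $x\in\mathcal K$, the limit of numbers $F_n(x)$ that depend only on those coefficients.

Under $P_q$ the coefficients are independent $N(0,q)$ variables, by L\'evy's construction. Since $\sum_m2^me^{-(m+1)^2/(2q)}<\infty$, we have $P_q(\mathcal K)>0$. The conditional law $\mu_q:=P_q(\cdot\mid\mathcal K)$ is a product measure, and its finite-dimensional marginals are equivalent for different $q$. Let $A_q\subset\mathcal K$ be a Borel set of full $\mu_q$-measure whose paths have realised variance $q(t\wedge1)$ and avoid the given null set.

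To \emph{$(n,q)$-resample} a path is to redraw its coefficients of level $m\ge n$ according to $\mu_q$. Call $x\in\mathcal K$ \emph{good} if, for all $n$ and $q$, its $(n,q)$-resample lies in $A_q$ almost surely. By Fubini's theorem and the equivalence of the marginals, good paths exist. The same argument, with the levels below $n$ held fixed, shows that an $(n,q)$-resample of a good path is almost surely good.

Suppose the assertion fails, and start from a good path $y^{(1)}$. Given a good $y^{(k)}$, choose $n_k>n_{k-1}$ (with $n_0=0$) such that $|F_{n_k}(y^{(k)})-F(y^{(k)})|<\eta/4$. For each $q$, resampling gives a good path in $A_q$ that agrees with $y^{(k)}$ below level $n_k$. The assertion fails for $c=F(y^{(k)})$, so one of these paths, which we call $y^{(k+1)}$, satisfies $|F(y^{(k+1)})-F(y^{(k)})|>\eta$.

There is $y\in\mathcal K$ that agrees with each $y^{(k)}$ below level $n_k$. For this path $|F_{n_{k+1}}(y)-F_{n_k}(y)|>\eta/2$ for all $k$, which contradicts $F_n(y)\to F(y)$. The last statement follows from \eqref{eq:bridge}.
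\end{proof}

\begin{Cor}
Under the semimartingale law $\frac12(P_1+P_2)$, no allocation that is self-financing on such an $\Omega$ has the wealth $\widehat W_1$ at time one almost surely. So Cor.~\ref{cor:lusin} fails for $\eps=0$, even if robust allocations are replaced by arbitrary self-financing allocations on $D$.
\end{Cor}

\begin{proof}
By \eqref{eq:bridge}, $\ln\widehat W_1$ takes two different constant values under $P_1$ and $P_2$. Apply Thm.~\ref{thm:lower} with $2\eta$ smaller than their difference, avoiding the null sets where the wealth differs from $\widehat W_1$.
\end{proof}

\begin{Rem}
The constant $\frac18$ is optimal on these paths, since cash has tracking error exactly $q/8$. Thm.~\ref{thm:lower} concerns a fixed horizon and growing variance. We leave open whether an allocation that is self-financing on $D$ can have tracking error $O(\ln t)$, as $t\to\infty$, on every continuous path with $Q(t)=t$ and $|\ln x(t)|=O(t)$.
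\end{Rem}

\end{document}
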